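\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Xo}{X^*}
\newcommand{\eps}{\varepsilon}
\newcommand{\hw}{\hat w}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\title{The Restricted Isometry Threshold of Gradient Flow\\ for Low Rank Matrix Recovery is $\Theta(1/\sqrt r)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute constant, how much restricted isometry is needed for randomly initialized gradient flow to recover an $n\times n$ matrix of rank $r$ in time polynomial in $n$. For a perfectly conditioned matrix, an isometry constant $c/\sqrt r$ suffices, even if the initialization is not small. With constant $C/\sqrt r$ the flow can need time $\exp(n^{\Omega(1/r^2)})$, although there are no spurious local minima and all saddle points are strict. Hence the $1/\sqrt r$ in the known guarantee for plain gradient descent is necessary.
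\end{abstract}

\section{Introduction}

Matrix sensing asks for a p.s.d.\ matrix $\Xo\in\R^{n\times n}$ of rank $r$, given linear measurements $\calA(\Xo)$. The usual method is to start at a random point and follow the gradient of
\begin{equation}\label{eq:f}
f(U)=\tfrac14\|\calA(UU^\top-\Xo)\|^2,\qquad U\in\R^{n\times r}.
\end{equation}
Bhojanapalli, Neyshabur and Srebro \cite{bns} set out to explain why this works. They proved that if $\calA$ has the restricted isometry property (RIP) with a small absolute constant $\delta$, then every local minimum of $f$ is global and every saddle point has substantial negative curvature. They deduced polynomial time convergence for an algorithm that injects fresh noise at each step. In their simulations the noise made no visible difference.

Without injected noise, such a landscape gives convergence \cite{lee} but no rate. A rate was later proved by St\"oger and Soltanolkotabi \cite{ss}, under the much stronger condition $\delta\lesssim1/\sqrt r$ and for a very small initialization. This leaves open whether the assumption that makes the landscape benign also makes plain local search efficient.

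In this paper we show that it does not, and we find the assumption that does. The landscape is benign for all $\delta<1/2$ \cite{zhang}, but \emph{the threshold for polynomial time convergence of gradient flow is of order $1/\sqrt r$}. Above the threshold we construct measurements on which the flow keeps a constant relative error for time $\exp(n^{\Omega(1/r^2)})$. The matrix $\Xo$ is an orthogonal projection and the factorization has the correct rank. One instance serves all initialization scales, from arbitrarily small to that of $\Xo$. Below the threshold we prove polynomial time convergence, for each fixed $r$, over the same range of scales.

\paragraph{Related Work}
The landscape theorem of \cite{bns} was simplified in \cite{gjz} and made sharp in \cite{zsl,zhang}. Perturbed gradient methods exploit such landscapes efficiently \cite{ge15,jin}. The trajectory analyses of plain gradient descent in \cite{lmz,ss} use only RIP, and require $\delta\lesssim1/\sqrt r$. Other analyses use the independence of Gaussian measurements, for instance in phase retrieval \cite{ccfm}, and in matrix sensing with spectral initialization, where St\"oger and Zhu \cite{sz} reach a sample size linear in $r$. Xiong, Ding and Du \cite{xdd} prove a polynomial slowdown caused by over-parametrization.

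The closest lower bound is due to Du et al.\ \cite{du}. They glue quadratics by splines into a function on which gradient descent needs exponential time, and they ask which structured problems avoid this behavior. We borrow their principle that time spent near saddle points can buy a constant factor more time. Their construction does not carry over, since our objective must be a quartic of the form \eqref{eq:f} with $\calA$ nearly isometric on low rank matrices. Our mechanism draws on three classical ideas: growth rates of a linear system can be mixed when no dominated splitting separates them \cite{bv}, slowly driven systems follow eigenspaces \cite{kato}, and a real eigenvector changes sign around an eigenvalue crossing \cite{hlh}.

\medskip\noindent{\bf Notation.}
We write $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Along a trajectory, $X=UU^\top$ and $E=X-\Xo$. For a block $b$ of coordinates, $U_b$ denotes the corresponding rows of $U$, and $E_b$ the corresponding diagonal block of $E$. Dots are time derivatives, and $o(1)$ refers to $n\to\infty$.

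\section{Formulation and Assumptions}

\begin{definition}[Restricted Isometry Property \cite{rfp}]
A linear map $\calA:\R^{n\times n}\to\R^m$ satisfies $(s,\delta)$-RIP if $(1-\delta)\|E\|^2\le\|\calA(E)\|^2\le(1+\delta)\|E\|^2$ whenever $\operatorname{rank}E\le s$.
\end{definition}

We study the gradient flow of \eqref{eq:f}. Regarding $\calA$ as a map on symmetric matrices, it reads
\begin{equation}\label{eq:flow}
\dot U=-\nabla f(U)=MU-UU^\top U,\qquad M=\Xo-(\calA^*\calA-I)(E).
\end{equation}
The entries of $U(0)$ are i.i.d.\ $\mathcal N(0,\alpha^2)$ with $0<\alpha\le\alpha_0/\sqrt n$, where $\alpha_0$ is an arbitrary constant. This range contains the small initializations of \cite{ss} and the scale $\|U(0)\|\asymp\sqrt r$ of \cite{bns}. Throughout, $\Xo$ is an orthogonal projection of rank $r$, so conditioning plays no role.

\section{Main Results}

\begin{thm}[Above the threshold]\label{thm:lower}
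There are absolute constants $C,r_0$ with the following property. Let $r\ge r_0$, $\alpha_0>0$ and $\xi>0$. For all large $n$ there are a rank $r$ projection $\Xo$ and an operator $\calA$ satisfying $(4r,C/\sqrt r)$-RIP such that, for each $\alpha\le\alpha_0/\sqrt n$, with probability at least $1-\xi$,
\[
\|X(t)-\Xo\|\ge0.4\,\|\Xo\|\qquad\text{for all }0\le t\le\exp\big(n^{1/(200r^2)}\big).
\]
\end{thm}

\begin{thm}[Below the threshold]\label{thm:upper}
There are absolute constants $c_0,C>0$ with the following property. Fix $r\ge1$ and $\alpha_0>0$. Let $\Xo$ be a rank $r$ projection, let $\calA$ satisfy $(4r,c_0/\sqrt r)$-RIP, and let $\alpha\le\alpha_0/\sqrt n$. With probability $1-o(1)$, for all $\epsilon\in(0,1)$,
\[
\|X(t)-\Xo\|\le\epsilon\,\|\Xo\|\qquad\text{for all }t\ge n^{10r}\log(1/\alpha)+C\log(1/\epsilon).
\]
\end{thm}

Thus the largest RIP constant that guarantees recovery of rank $r$ projections in time polynomial in $n$ and $\log(1/\alpha)$ is $\Theta(1/\sqrt r)$. The theorems are proved in Sections \ref{sec:lower} and \ref{sec:upper}.

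Gradient descent approximates the flow uniformly on bounded sets and bounded time intervals as the step size tends to zero. This gives the following consequence.

\begin{cor}\label{cor:gd}
On the instance of Theorem \ref{thm:lower}, for every sufficiently small step size $\eta$, with probability at least $1-2\xi$, gradient descent needs more than $\eta^{-1}\exp(n^{1/(200r^2)})$ iterations to reach relative error $1/3$.
\end{cor}

{\bf RIP Requirement:}
For a projection $\Xo$, the guarantee of \cite{ss} gives recovery in $O(\eta^{-1}\log(n/\alpha))$ iterations. It assumes $(2r+1,c/\sqrt r)$-RIP and a polynomially small $\alpha$, and holds for every $\eta$ below an absolute constant. By Corollary \ref{cor:gd} it becomes false when $c$ is replaced by a large constant. Gaussian operators reach $\delta\asymp1/\sqrt r$ at about $nr^2$ measurements, so a guarantee of this form with $O(nr)$ measurements must use more than RIP.

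{\bf Scope:}
Theorem \ref{thm:lower} is a worst case statement about exact dynamics. The operator is tuned by a topological argument, and the step sizes allowed in Corollary \ref{cor:gd} depend on $n$. We claim nothing for a fixed step size or in the presence of rounding errors.

\section{Proof of the Lower Bound}\label{sec:lower}

RIP gives $\|M-\Xo\|_2\le\delta\|E\|$, which is of order $\delta\sqrt r$. At $\delta=C/\sqrt r$ there is just enough room to move a bounded number of eigenvalues of $M$ across the gap between $0$ and $1$.

We use this as follows. The flow learns about half of $\Xo$ and then creeps along a long valley, on which the missing directions grow at rate almost $1$. Each missing direction is grouped with many auxiliary directions that slowly contract. Periodically, the auxiliary direction that has contracted longest is exchanged with the growing one. The exchange is powered by a coherent rotation of the learned directions inside the range of $\Xo$. Motion along the valley slows down geometrically, so a valley of length $N$ lasts for time $e^{\Omega(N)}$.

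\subsection{The measurements}

Put
\[
k=\lfloor r/4\rfloor,\quad p=r-3k,\quad\Lambda=r^{-2},\quad\Lambda'=\Lambda-\Lambda^2/2,\quad\sigma=1+\Lambda,\quad N=\lfloor n^{\Lambda/100}\rfloor .
\]
We then choose, in this order: $\gamma$ small; $R=\lceil C_r/\gamma\rceil$ for a large $C_r$; $\iota$ small; $P$ large; $\rho$, $\omega$, $\eps$ small; and $n$ large. Constants in $C_r$, $O_r$ and $\asymp$ depend only on $r$. Other constants $c,C$ and those in $O(\cdot)$ may also depend on $\alpha_0,\xi,\gamma,R,\iota,P$, unless called absolute. Constants $K$ may depend on everything except $n$ and $\alpha$. All bounds are uniform in the tuning parameters $q$ introduced below.

\paragraph{Blocks.} Split the coordinates into:
\begin{itemize}
\item $k$ \emph{active cells}, each with basis $e_0,\dots,e_{R+1}$;
\item $k$ \emph{passive cells}, each with basis $e_0,\dots,e_R$, paired with the active cells;
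\item $p$ one-dimensional \emph{starters}, together denoted $S$;
\item a \emph{clock} $\mathsf C$ with coordinates $(u,y_0,y_*,y)$, where $u=(u_0,\dots,u_N)$, $y_0$ and $y_*$ are scalars, and $y$ has entries $y_{a,1},\dots,y_{a,R}$ for every cell $a$ and an entry $y_{a,0}$ for every active cell;
\item a \emph{filler} block $\mathsf F$ of dimension $2k-1$, and the block $\mathsf O$ of all other coordinates.
\end{itemize}
Let $\Xo$ project onto the starters and all vectors $e_R,e_{R+1}$. Its rank is $3k+p=r$.

\paragraph{Schedule.} Number the active cells $a=1,\dots,k$. Let $\hat A_a(\phi)$ be the $1$-periodic function that rises linearly from $0$ to $1+5\gamma/2$ on $a/k+[0,1/R]$, returns linearly to $0$ on $a/k+[1/R,2/R]$, and vanishes elsewhere. Call $j+a/k+[0,1/R]$ the $j$th \emph{ascent} of cell $a$. At most one $\hat A_a$ is nonzero at any $\phi$. Let $H$ be a $k\times k$ matrix with $HH^\top=kI$ and entries at most $\sqrt2$ in absolute value, such as a scaled cosine transform. Define $\tau_a(\phi)\in[-\frac15,\frac15]$ by
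\begin{equation}\label{eq:tau}
\frac{\tau_a}{1+\tau_a^2}=\frac1{10}\sum_{a'=1}^kH_{a'a}\hat A_{a'} .
\end{equation}
A passive cell has the same $\hat A_a$ as its partner, and $\tau_a=0$. The \emph{levels} of a cell are
\[
\nu_0=\hat A_a-3\gamma,\qquad\nu_i=-\gamma(2-i/R)\quad(1\le i<R),\qquad\nu_R=1-\gamma(1+\tau_a^2).
\]
During an ascent, $\nu_0$ passes $\nu_1,\dots,\nu_R$ in turn and peaks at $1-\gamma/2$. Let $\phi_{j,i}$ be the point of the $j$th ascent where $\nu_0=-\gamma(2-(i+\frac12)/R)$ if $0\le i<R$, and where $\nu_0=1-0.9\gamma$ if $i=R$. So $\nu_0$ passes $\nu_i$ between $\phi_{j,i-1}$ and $\phi_{j,i}$.

Given $q_{a,j,i}\in[-1,1]$, let $\kappa_{a,i}(\phi)$, $1\le i\le R$, equal $\iota q_{a,j,i}$ on $[\phi_{j,0},\phi_{j,R}]$, equal $\iota$ outside the ascents, and interpolate linearly in between. The matrix we want to realize in cell $a$ is
\begin{equation}\label{eq:arrow}
\hat M_a(\phi)=\operatorname{diag}(\nu_0,\dots,\nu_R)+\gamma(ze_0^\top+e_0z^\top),\qquad z=\sum_{i=1}^{R-1}\kappa_{a,i}e_i+\sqrt{1+\tau_a^2}\,\kappa_{a,R}\,e_R .
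\end{equation}
Collect the schedule in a vector $\hat s(\phi)$ with $\hat s_{a,0}=\tau_a/\sqrt k$ and $\hat s_{a,i}=\kappa_{a,i}$. Then $|\hat s|\le1/2$.

\paragraph{Clock.} For $\theta\in[-1,N+1]$ let $\Gamma(\theta)$ be the unit vector proportional to $(e^{-(j-\theta)^2})_{j=0}^N$, and let
\[
s(\theta)=\sum_j\Gamma_j(\theta)^2\,\hat s(j/P),\qquad w^\circ_{\mathsf C}(\theta)=\sqrt{\Lambda/3}\,\Big(\Gamma,\ 1,\ \sqrt{1-|s|^2},\ s\Big).
\]
Then $|w_{\mathsf C}^\circ|^2=\Lambda$, and $s(\theta)-\hat s(\theta/P)\to0$ uniformly as $P\to\infty$. The following quadratic forms, collected in a vector $g$, vanish on this curve:
\begin{equation}\label{eq:quadrics}
u_iu_j-e^{-2(j-i-1)}u_{i+1}u_{j-1}\ \ (j\ge i+2),\quad y_0^2-|u|^2,\quad y_0y-\sum_ju_j^2\,\hat s(j/P),\quad y_*^2+|y|^2-|u|^2 .
\end{equation}
Let $\ell_a=y_0e_R-\sqrt k\,y_{a,0}e_{R+1}$ in an active cell and $\ell_a=y_0e_R$ in a passive cell. With $z_a=\sum_{i=1}^{R-1}y_0y_{a,i}e_i+y_{a,R}\ell_a$, put
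\[
W_a=-\ell_a\ell_a^\top-y_0^2\Big(3e_0e_0^\top+\sum_{i=1}^{R-1}(2-i/R)e_ie_i^\top\Big)+z_ae_0^\top+e_0z_a^\top .
\]
Both $g$ and $W_a$ are quadratic in the clock vector, so they define linear maps of a symmetric matrix $E_{\mathsf C}$.

In an active cell let $w_a^\circ(\theta)$ be the unit vector along $e_{R+1}+\sqrt k\,s_{a,0}(\theta)e_R$. It is orthogonal to $\ell_a$ evaluated at $w_{\mathsf C}^\circ(\theta)$. Define a block diagonal matrix $L$ by
\[
\sigma L=\Lambda^{-1}w_{\mathsf C}^\circ(0)w_{\mathsf C}^\circ(0)^\top+\Lambda\sum_{a\text{ active}}\big(2w_a^\circ(0)w_a^\circ(0)^\top-\Xo_a\big).
\]
It satisfies $\ip L\Xo=0$ and $\|L\|\le2$.

\paragraph{Operator.} For symmetric $E$ put
\[
h=-\frac1k\sum_{a\text{ passive}}\tr E_a,\qquad\bar m=\frac{\tr E_S}p,\qquad A_a=\frac{10}k\sum_{a'\text{ active}}H_{aa'}\,e_R^\top E_{a'}e_{R+1},
\]
where a passive cell has the same $A_a$ as its partner. Note that $h(X-\Xo)=1$ when $X$ vanishes on the passive cells. Let $\mathcal T$ be the sum of the squares of three traces of $E$: over $\mathsf C$, over $\mathsf O$, and over all coordinates $e_0,\dots,e_{R-1}$ of passive cells. Define $\mathcal P=\mathcal P_1+\dots+\mathcal P_4$ by
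\begin{align*}
\mathcal P_1&=-2h\,(\Lambda\tr E_{\mathsf C}+\Lambda'\tr E_{\mathsf F}-\Lambda\tr E_{\mathsf O})+\Lambda(\mathcal T-\|E_{\mathsf C}\|^2),\\
\mathcal P_2&=\Lambda|g(E_{\mathsf C})|^2+\eps\Big(\sum_je^{-\omega j/2}E_{u_ju_j}\Big)^2,\\
\mathcal P_3&=-2\sum_aA_a\,e_0^\top E_ae_0-\frac{6\gamma}\Lambda\sum_a\ip{W_a(E_{\mathsf C})}{E_a+h\Xo_a},\\
\mathcal P_4&=p\sigma\big(\bar m+\ip LE/p\big)^2-p\bar m^2 .
\end{align*}
These terms respectively set background growth rates, shape and tilt the valley, control the cells, and start the clock. For general $E$ let $Q(E)=\|E\|^2+\mathcal P((E+E^\top)/2)$.

\begin{lem}[Isometry]\label{lem:rip}
$Q(E)=\|\calA(E)\|^2$ for an operator $\calA$ satisfying $(4r,C/\sqrt r)$-RIP, with $C$ absolute.
\end{lem}
\begin{proof}
In this proof $O(\cdot)$ is absolute. The following bounds hold for all $E$. Since $\sum_aA_a^2=O(\|E\|^2/k)$ and $|\bar m|\le\|E\|/\sqrt p$, both $\mathcal P_4$ and the first sum in $\mathcal P_3$ are $O(r^{-1/2})\|E\|^2$. Next, $|h|\le\|E\|/\sqrt k+\sqrt{\mathcal T}/k$. Hence the first term of $\mathcal P_1$ is $O(\Lambda\|E\|^2+\Lambda\mathcal T/k)$. The second sum in $\mathcal P_3$ is $O_r(\gamma\sqrt R)(\|E\|^2+\mathcal T)$, and $\gamma\sqrt R=O_r(\sqrt\gamma)$. For small $\gamma$ we obtain
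\[
Q(E)=(1+O(r^{-1/2}))\big(\|E\|^2+\Lambda\mathcal T\big)+\mathcal P_2 .
\]
So $Q$ is positive definite, and we take $\calA$ to be its square root. If $\operatorname{rank}E\le4r$, then $\Lambda\mathcal T+\mathcal P_2=O(\Lambda\|E\|_*^2)=O(1/r)\|E\|^2$.
\end{proof}

\subsection{Splitting the flow}

For this operator, $M=\Xo-\frac12\nabla\mathcal P(E)$ is block diagonal and depends only on the diagonal blocks of $X$. We have $M_{\mathsf F}=\Lambda'hI$ and $M_{\mathsf O}\preceq-\Lambda hI$. Put
\[
\tilde M_a=\Xo_a+A_ae_0e_0^\top+(3\gamma/\Lambda)W_a .
\]
On a passive cell, up to terms quadratic in the passive rows of $U$,
\begin{equation}\label{eq:passive}
M_a=\tilde M_a-\frac1k\Big(\Lambda\tr X_{\mathsf C}+\Lambda'\tr X_{\mathsf F}-\Lambda\tr X_{\mathsf O}+\frac{3\gamma}\Lambda\sum_{a'}\ip{W_{a'}}{\Xo_{a'}}\Big)I .
\end{equation}
This scalar shift is the only way in which $X_{\mathsf F}$ and $X_{\mathsf O}$ affect other blocks of $M$.

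Call the clock, the active cells and the starters the \emph{core blocks}. There are $r-\dim\mathsf F$ of them. In a core block $b$, let the unit vector $\hw_b$ solve
\[
\dot{\hw}_b=(I-\hw_b\hw_b^\top)M_b\hw_b ,
\]
starting from the direction of $w_b^\circ(0)$; in a starter, $\hw_b=1$. Put
\[
B_b=\hw_b^\top U_b,\qquad V_b=U_b-\hw_bB_b,\qquad w_b=|B_b|\,\hw_b,\qquad\mu_b=\hw_b^\top M_b\hw_b .
\]
By \eqref{eq:flow},
\begin{equation}\label{eq:split}
\dot B_b=\mu_bB_b+2\hw_b^\top M_bV_b-B_bU^\top U,\qquad\dot V_b=(I-2\hw_b\hw_b^\top)M_bV_b-V_bU^\top U .
\end{equation}
Let $G_b(t,t')$ be the propagator of $\dot v=(I-2\hw_b\hw_b^\top)M_bv$ on the moving space $\hw_b^\perp$. Its solutions satisfy $\frac d{dt}|v|^2=2v^\top M_bv$. For the passive cells and $\mathsf O$, put $V_b=U_b$ and let $G_b$ be the propagator of $M_b$. Let $Z(t',t)$ solve $\partial_tZ=-ZU^\top U$ with $Z(t',t')=I$, so that $\|Z\|_2\le1$. With $\pi_b(t,t')=\exp\int_{t'}^t\mu_b$, we have
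\begin{align}
V_b(t)&=G_b(t,t')V_b(t')Z(t',t),\qquad U_{\mathsf F}(t)=e^{\Lambda'\int_{t'}^th}\,U_{\mathsf F}(t')Z(t',t),\label{eq:V}\\
B_b(t)&=\pi_b(t,t')\Big[B_b(t')+2\int_{t'}^t\frac{\hw_b^\top M_bG_b(t'',t')}{\pi_b(t'',t')}\,dt''\;V_b(t')\Big]Z(t',t).\label{eq:B}
\end{align}

Let $V$ collect all the $V_b$. Let $\Xi$ be the norm of the vector of all products $B_bB_{b'}^\top$ ($b\ne b'$) and $U_{\mathsf F}B_b^\top$. For $w=(w_b)$, let $F(w)$ be the value of $f$ at the matrix that has each $w_b$ in its own column and is otherwise zero. Then $-\nabla_bF=M_bw_b-|w_b|^2w_b$. So, while the $|w_b|$ are bounded below, \eqref{eq:split} gives
\begin{equation}\label{eq:core}
\dot w=-\nabla F(w)+O(\|V\|+\Xi).
\end{equation}

\subsection{The valley}

Substituting into $Q$, up to an additive constant,
\begin{align}
4F(w)={}&(|w_{\mathsf C}|^2-\Lambda)^2+\Lambda|g|^2+\sum_{a\text{ active}}\big(|w_a|^4-2w_a^\top\tilde M_aw_a\big)\notag\\
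&+\sum_{i\in S}(w_i^2-1-\bar m)^2+p\sigma\big(\bar m+\ip LX/p\big)^2+\eps\Big(\sum_je^{-\omega j/2}u_j^2\Big)^2.\label{eq:F}
\end{align}
Write $F=F_0+F_1$, where $F_1$ is the term with $\eps$. Complete the curve $w^\circ(\theta)$ by setting $w_i^\circ=(1-\ip LX/p)^{1/2}$ in each starter. We call this curve the \emph{valley}.

In an active cell, identify $\hw_a^\perp$ with $\operatorname{span}(e_0,\dots,e_R)$ by the minimal rotation taking $\hw_a$ to $e_{R+1}$. On the valley, $M_a=\tilde M_a$ and $\tilde M_aw_a^\circ=w_a^\circ$. By \eqref{eq:tau} and the definition of $W_a$, the restriction of $\tilde M_a$ to $(w_a^\circ)^\perp$ differs from $\hat M_a(\theta/P)$ by an error that tends to zero uniformly as $P\to\infty$. The same holds for $\tilde M_a$ in a passive cell. In the clock block, on the valley,
\[
M_{\mathsf C}=\Lambda I-\Lambda(\Lambda I-w^\circ_{\mathsf C}w_{\mathsf C}^{\circ\top})+O_r(\gamma+\eps).
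\]
Consequently, if $\|V\|$ and the distance from $w$ to the valley are $O(\rho)$, then
\begin{equation}\label{eq:gaps}
\mu_b=|w_b|^2+O(\rho),\qquad M_a|_{\hw_a^\perp}\preceq1-\gamma/4\quad(a\text{ active}),\qquad M_{\mathsf C}|_{\hw_{\mathsf C}^\perp}\preceq\Lambda-0.9\Lambda^2 ,
\end{equation}
where the restrictions are taken as quadratic forms.

\begin{lem}[Second order condition]\label{lem:valley}
$\nabla F_0$ vanishes on the valley. There is $\lambda>0$, depending only on $r$ and $\gamma$, such that $\nabla^2F_0\succeq2\lambda$ on the normal space of the valley.
\end{lem}
\begin{proof}
All squares in \eqref{eq:F} other than the last vanish on the valley. Moreover, $w_a^\top(\tilde M_a-\Xo_a)w_a$ is a sum of terms that each contain two factors from $\ell_a^\top w_a,e_0^\top w_a,\dots,e_{R-1}^\top w_a$. These factors vanish there too. So $\nabla F_0=0$, and the tangent of the valley lies in the kernel of the Hessian.

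Take a perturbation $D$, and subtract a tangent vector so that $D_{\mathsf C}\perp(w_{\mathsf C}^\circ)'$. By Lemma \ref{lem:curve}, the first two terms of \eqref{eq:F} contribute at least $|D_{\mathsf C}|^2/C_r$ at second order. Active cell $a$ contributes
\[
4\ip{w_a^\circ}{D_a}^2+2D_a^\top(I-\tilde M_a)D_a+O_r(\gamma)\big(|D_{\mathsf C}|^2+|D_{\mathsf C}||D_a|\big)\ \ge\ \tfrac\gamma4|D_a|^2-O_r(\gamma)|D_{\mathsf C}|^2 .
\]
For small $\gamma$ these terms control $D_{\mathsf C}$ and all $D_a$. The two starter terms then control the remaining coordinates.
\end{proof}

By Lemma \ref{lem:curve}, the valley has a tubular neighborhood of constant radius over $-\frac34\le\theta\le N$. In it, the parameter $\theta(w)$ of the nearest valley point is smooth with bounded derivatives. Let the \emph{reference trajectory} $\bar w$ solve $\dot{\bar w}=-\nabla F(\bar w)$ from $w^\circ(-\frac12)$, until $\theta=N$. Put
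\[
d(\theta)=\eps e^{-\omega\theta},\qquad c_*=\min\{\lambda/4,\ \gamma/6,\ \Lambda^2/10\}.
\]

\begin{lem}[Motion along the valley]\label{lem:track}
Along $\bar w$ we have $\dot\theta\asymp\omega d(\theta)$ and $e^{\omega\theta}\asymp1+\omega^2\eps t$, and the distance to the valley is $O(d(\theta))$.

Suppose $|w(0)-w^\circ(0)|\le\rho$ and $\beta(t):=|\dot w+\nabla F(w)|=O(\rho e^{-c_*t})$ on an interval $[0,T]$ with $T\le e^{\omega N/2}$. Then $w$ stays within $O(\rho)$ of the valley, and there is a function $\varsigma$ with $\varsigma(0)\le K$ and
\[
|w(t)-\bar w(\varsigma(t))|+|\dot\varsigma(t)-1|\le Ke^{-c_*t/2}.
\]
\end{lem}
\begin{proof}
Let $\Delta$ be the distance to the valley, and let $\Theta=-\ip{\nabla\theta}{\nabla F}$. On the valley $\nabla\theta$ is tangent, so $\ip{\nabla\theta}{\nabla F_0}$ vanishes there together with its gradient. Hence $|\nabla\Theta|=O(\Delta+\eps)$. By Lemma \ref{lem:curve}, on the valley $|\nabla F_1|=O(d)$ and $\Theta\asymp\omega d$. With Lemma \ref{lem:valley},
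\[
\dot\Delta\le-\lambda\Delta+O(d+\beta),\qquad\dot\theta=\Theta(w^\circ(\theta))+O(\Delta^2+\eps\Delta+\beta).
\]
Since $\log d$ changes at rate $O(\omega)$, the first inequality gives $\Delta=O(d+\rho e^{-c_*t})$. As $\eps\ll\omega$, it follows that $\dot\theta$ is a term $\asymp\omega d$ plus a term $O(\rho e^{-c_*t})$, whose integral is $O(\rho)$. So $\theta\ge-\frac14$ and $e^{\omega\theta}\asymp1+\omega^2\eps t$. In particular $\theta\le N/2+K$, and $w$ stays in the tube. For $\bar w$ the same argument applies without the terms in $\rho$.

Define $\varsigma$ by $\theta(\bar w(\varsigma))=\theta(w)$. The difference $D=w-\bar w(\varsigma)$ is then normal to the valley. After a time $K$ both points are within $O(d)$ of the valley, so
\[
|\dot\varsigma-1|=\frac{|\Theta(w)-\Theta(\bar w)+O(\beta)|}{\Theta(\bar w)}=O\Big(\frac{\eps|D|+\beta}{\omega d}\Big).
\]
Also $\dot D=-\nabla F(w)+\nabla F(\bar w)+(\dot\varsigma-1)\nabla F(\bar w)+O(\beta)$, and $|\nabla F(\bar w)|=O(d)$. Therefore
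\[
\tfrac d{dt}|D|\le-(\lambda-O(\eps/\omega))|D|+O(\beta/\omega).
\]
This gives $|D|\le Ke^{-c_*t}$. Since $1/d\le K(1+t)$, the bound on $\dot\varsigma$ follows.
\end{proof}

\subsection{Exact crossings}

Write the equation defining $G_a$ in the frame chosen above, and in a passive cell omit the scalar shift in \eqref{eq:passive}. It becomes
\begin{equation}\label{eq:cell}
\dot v=\big(\mathsf M_a(w)+O(\|V\|)\big)v,\qquad v\in\R^{R+1},
\end{equation}
where $\mathsf M_a$ is a smooth function of $w$. Along $\bar w$ the frame moves at speed $O(\eps)$. So $\mathsf M_a(\bar w)$ is as close as we wish to $\hat M_a(\theta/P)$, once $P$ is large and $\eps$ is small. Its largest eigenvalue is close to $1$ at all times. Nevertheless, the system can be made stable.

\begin{lem}[Exact crossings]\label{lem:cross}
There is a choice of $q$ such that, in every cell, the propagator of $\dot v=\mathsf M_a(\bar w(t))v$ satisfies
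\[
\|\bar G_a(t,t')\|_2\le K\exp\big(-\gamma(t-t')/5+C\omega t'\big)
\]
for all $t'\le t$ with $\theta(\bar w(t))\le3N/4$.
\end{lem}
\begin{proof}
Fix a cell and drop the index $a$. Let $t_{j,i}$ be the time at which $\theta(\bar w)/P=\phi_{j,i}$. It depends continuously on $q$. Let $\calE_i(t)$ be the span of the $i$ lowest eigenvectors of $\hat M$, and call the distance between its $i$th and $(i+1)$st eigenvalues \emph{gap $i$}.

\emph{Gaps.} Gap $i$ is open whenever $\kappa_i\ne0$. Indeed, $\nu_i$ lies between the two eigenvalues by interlacing, and $\det(\hat M-\nu_iI)$ is a nonzero multiple of $\kappa_i^2$. For small $\iota$ it is also open whenever $|\nu_0-\nu_i|\ge\gamma/(2R)$, by Weyl's inequality. So gap $i$ can close only inside the intervals $[t_{j,i-1},t_{j,i}]$, and it stays open there if $q_{j,i}=\pm1$. By compactness it is bounded below uniformly in these cases.

Fix $\vartheta=\gamma/100$. For small $\iota$, at the times $t_{j,i}$ all the spaces $\calE_{i'}$ are within angle $\vartheta$ of coordinate subspaces. We consider subspaces of solutions of the adjoint equation $\dot\psi=-\mathsf M^\top\psi$. By Lemma \ref{lem:adiabatic}, while gap $i$ is open, a subspace within angle $\vartheta$ of $\calE_i$ remains so forward in time. Likewise a subspace within $\vartheta$ of $\calE_i^\perp$ remains so backward in time. We say that it \emph{follows} the eigenspace.

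\emph{A solution that stays low.} Let $R\le j\le N/P-3$. Start at time $t_{j-R+1,0}$ with the subspace $\calE_R$. For $i=R-1,\dots,1$, at time $t_{j-i,i}$ replace the current subspace by the orthogonal projection of $\calE_i$ into it. The $i$-dimensional subspace follows $\calE_i$ until time $t_{j-i+1,i-1}$, because gap $i$ is open until then. The last subspace is a line. Let the solution $\psi^j$ span it. Since the subspaces are nested,
\begin{equation}\label{eq:low}
\psi^j\text{ is within angle }\vartheta\text{ of }\calE_R\text{ on }[t_{j-R+1,0},\,t_{j,0}].
\end{equation}

\emph{Sending it to the top.} For $1\le i\le R$, let $\mathcal F_i$ be the solution space spanned at time $t_{j,0}$ by $\psi^j$ and the eigenvectors number $2,\dots,i$. Let $\mathcal B_i$ be the solution space equal to $\calE_i^\perp$ at time $t_{j+1,0}$. Then $\mathcal F_i$ follows $\calE_i$ up to $t_{j,i-1}$, and $\mathcal B_i$ follows $\calE_i^\perp$ back to $t_{j,i}$.

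Orient $\mathcal F_i$ at time $t_{j,0}$ by its closeness to $e_0\wedge\dots\wedge e_{i-1}$. Orient $\mathcal B_i$ at time $t_{j,i}$ by its closeness to $e_0\wedge e_{i+1}\wedge\dots\wedge e_R$. Let $\mathcal D_{j,i}(q)$ be the determinant formed from oriented orthonormal bases of the two spaces at time $t_{j,i}$. It is continuous in all the parameters $q$ of all the cells.

Suppose $q_{j,i}=\pm1$. Then $\mathcal F_i$ follows $\calE_i$ all the way to $t_{j,i}$, and arrives near $\pm e_1\wedge\dots\wedge e_i$. Its sign is the one obtained by transporting the orientation of $\calE_i$ continuously. By continuity, this sign does not depend on the other parameters. The reflection $e_i\mapsto-e_i$ exchanges the families \eqref{eq:arrow} with $q_{j,i}=1$ and $q_{j,i}=-1$ on this interval. It fixes $e_0\wedge\dots\wedge e_{i-1}$ and negates $e_1\wedge\dots\wedge e_i$. Hence $\mathcal D_{j,i}$ has constant and opposite signs on the two faces $q_{j,i}=\pm1$.

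By the Poincar\'e--Miranda theorem \cite{miranda}, continuous functions on a cube with this sign property have a common zero. Apply it to all cells and all $j$ in the above range, setting the unused parameters to $1$. At the zero, $\mathcal F_i\cap\mathcal B_i\ne0$ for every $i$.

We claim that $\psi^j\in\mathcal B_i$ for all $i$. This is clear for $i=1$. Suppose it holds for $i-1$. At time $t_{j,i-1}$, the spaces $\mathcal F_i$ and $\mathcal B_{i-1}$ are close to $\calE_i$ and $\calE_{i-1}^\perp$. So they meet in exactly a line, which is spanned by $\psi^j$. This line contains the nonzero space $\mathcal F_i\cap\mathcal B_i$, which proves the claim. In particular,
\begin{equation}\label{eq:top}
\psi^j\text{ is within angle }\vartheta\text{ of the top eigenvector of }\hat M\text{ on }[t_{j,R},\,t_{j+1,0}].
\end{equation}

\emph{Decay.} Write $t_j=t_{j,0}$ and $T_j=t_{j+1}-t_j$. For $\omega RP\le1$, Lemma \ref{lem:track} shows that $\dot\theta$ varies by a factor $O_r(1)$ over $R+1$ consecutive periods. Each period $[t_j,t_{j+1}]$ begins with a \emph{busy} part, which lasts until $\hat A$ returns to zero. Its length is $O_r(T_j/R)\le\gamma T_j/100$. In the rest of the period, all eigenvalues of $\hat M$ except the top one are at most $-0.9\gamma$. Also $\|\mathsf M\|_2\le2$ at all times. So \eqref{eq:low} gives
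\[
|\psi^j(t)|\ge\exp\big(\tfrac\gamma2(t_j-t_{j-R+1})-2T_j\big)\,|\psi^j(t_{j-R+1})|\qquad(t_j\le t\le t_{j+1}).
\]
Let $\dot v=\mathsf Mv$. Then $\ip{\psi^j}v$ is constant. By \eqref{eq:top}, outside the busy part,
\[
\tfrac d{dt}|v|\le-\tfrac34\gamma|v|+4\,|\ip{\psi^j}v|/|\psi^j| .
\]
Thus $x_j=e^{\gamma t_j/4}|v(t_j)|$ satisfies
\[
x_{j+1}\le e^{-\gamma T_j/4}x_j+\frac6\gamma\exp\big(3T_j-\tfrac\gamma4(t_j-t_{j-R+1})\big)\,x_{j-R+1}.
\]
By the choice of $R$, the last exponent is at most $-T_j$. All $T_j$ are large when $\eps$ is small. Hence $x_{j+1}\le\max(x_j,x_{j-R+1})$.

It remains to account for the first $R+2$ periods after $t'$ and the last incomplete period before $t$. There we use $\|\mathsf M\|_2\le2$. By Lemma \ref{lem:track}, a period near time $t$ lasts at most $K+C\omega t$. We get $\|\bar G(t,t')\|_2\le K\exp(-\gamma(t-t')/4+C\omega t)$, which implies the lemma for small $\omega$.
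\end{proof}

\subsection{Random initialization}

Fix $q$ as in Lemma \ref{lem:cross}. This determines $\calA$, independently of $\alpha$. The next lemma, proved in Appendix \ref{app:start}, delivers a random starting point to the entrance of the valley.

\begin{lem}[Initial phase]\label{lem:start}
With probability at least $1-\xi$ there is a time $t_1\le\log(1/\alpha)+K$ such that:
\begin{enumerate}
\item[(i)] $|w(t_1)-w^\circ(0)|\le\rho$, $\Xi(t_1)\le\rho$ and $\|V(t_1)\|=o(1)$, and the passive rows are $o(1)$ on $[0,t_1]$;
\item[(ii)] with $\alpha_1=\alpha e^{\Lambda't_1}$, the $r\times r$ matrix formed by the rows $B_b(t_1)$ and $U_{\mathsf F}(t_1)/\alpha_1$ has least singular value at least $1/K$;
\item[(iii)] $\|V_{\mathsf C}(t_1)\|\le K\sqrt N\,\alpha e^{\Lambda t_1}$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Work on the event of Lemma \ref{lem:start}, and measure time $t$ from $t_1$. The trajectory is bounded, because $f$ decreases and $\calA$ satisfies RIP. Consider the largest interval $[0,T]$, $T\le e^{\omega N/2}$, on which
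\begin{equation}\label{eq:boot}
\|V\|+\Xi\le2\rho e^{-c_*t}.
\end{equation}
By \eqref{eq:core}, Lemma \ref{lem:track} and \eqref{eq:gaps} apply on this interval. We show that \eqref{eq:boot} is strict there, so that $T=e^{\omega N/2}$.

\emph{Cells.} After a time $K$ we may use $\varsigma=t+O(K)$ as the time variable. Equation \eqref{eq:cell} then becomes the system of Lemma \ref{lem:cross}, with a perturbation of norm at most $Ke^{-c_*\varsigma/2}$. Since $C\omega<c_*/2$, variation of constants and Gr\"onwall's inequality bound its propagator from time $0$ by $Ke^{-\gamma t/5}$. The scalar shift in \eqref{eq:passive} is negative, because $\tr X_{\mathsf C}\approx\Lambda$ and $\gamma,\rho$ are small. So by \eqref{eq:V}, $\|V_a(t)\|\le o(1)e^{-\gamma t/5}$ in every cell. Also $\|V_{\mathsf O}(t)\|\le o(1)e^{-\Lambda t/2}$.

\emph{Clock.} Here $G_{\mathsf C}$ may grow, and the decay comes from $Z$, once the fillers occupy the unused columns. By \eqref{eq:gaps}, the integral in \eqref{eq:B} is bounded and $\pi_b(t,0)\ge e^{\Lambda't}$. Moreover $1-h$ is integrable. Since $U$ is bounded, \eqref{eq:V} and \eqref{eq:B} give
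\[
|(B_b(0)+o(1))Z(0,t)|+\|U_{\mathsf F}(0)Z(0,t)\|\le Ke^{-\Lambda't}.
\]
By (ii), $\|Z(0,t)\|_2\le\min\{1,K\alpha_1^{-1}e^{-\Lambda't}\}\le K(\alpha_1^{-1}e^{-\Lambda't})^{1-\Lambda/4}$. With (iii) and \eqref{eq:gaps},
\[
\|V_{\mathsf C}(t)\|\le K\sqrt N\,e^{\Lambda^2t_1/2}\,\alpha_1^{\Lambda/4}\,e^{-0.15\Lambda^2t}\le K\sqrt N\,\alpha^{\Lambda/5}e^{-0.15\Lambda^2t}.
\]
Since $N\le n^{\Lambda/100}$ and $\alpha\le\alpha_0/\sqrt n$, the prefactor is $o(1)$. Altogether $\|V(t)\|\le o(1)e^{-c_*t}$.

\emph{Inner products.} By \eqref{eq:split}, up to errors $O(\Xi^2+\|V\|)$,
\begin{align*}
\tfrac d{dt}(B_bB_{b'}^\top)&=(\mu_b+\mu_{b'}-2|w_b|^2-2|w_{b'}|^2)\,B_bB_{b'}^\top,\\
\tfrac d{dt}(U_{\mathsf F}B_b^\top)&=(\Lambda'h+\mu_b-2|w_b|^2-2X_{\mathsf F})\,U_{\mathsf F}B_b^\top .
\end{align*}
We have $\mu_b=|w_b|^2+O(\rho)$, $|w_b|^2\ge\Lambda-O(\rho)$ and $X_{\mathsf F}\succeq0$. Hence $\dot\Xi\le-\frac14\Lambda^2\Xi+C\|V\|$, and $\Xi\le(\rho+o(1))e^{-c_*t}$.

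So \eqref{eq:boot} is strict for large $n$. The passive rows are therefore $o(1)$ from the initialization until time $e^{\omega N/2}\ge\exp(n^{\Lambda/200})$. They contain $k$ unit eigenvectors of $\Xo$. Thus $\|X-\Xo\|^2\ge k-o(1)\ge0.16\,r$ throughout. Lemma \ref{lem:rip} completes the proof.
\end{proof}

\section{Sufficiency of RIP with Constant $c_0/\sqrt r$}\label{sec:upper}

Below the threshold the spectral gap of $M$ never closes. The flow passes through at most $r$ neighborhoods of saddle points, and we show that it is unlikely to linger in any of them.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix a small absolute $c_1$, and then $c_0\ll c_1^6$. In this proof $O(\cdot)$ is absolute, and $K$ depends on $r$ and $\alpha_0$. By polarization, RIP gives $|\ip{(\calA^*\calA-I)E}{E'}|\le\delta\|E\|\|E'\|$ when the two ranks sum to at most $4r$. Hence $\|M-\Xo\|_2\le2c_0(1+\|U\|_2^2)$. We may assume $\|U(0)\|_2\le2\alpha_0$.

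\emph{Stages.} By \eqref{eq:flow}, $\frac d{dt}\|U\|_2\le\|U\|_2(\|M\|_2-\|U\|_2^2)$. Once $\|U\|_2\le2$, the matrix $U_\perp=(I-\Xo)U$ satisfies $\frac d{dt}\|U_\perp\|_2\le20c_0-\|U_\perp\|_2^3$. So from some time $t_0=K$ on,
\[
\|U\|_2^2\le1+c_1,\qquad\|U_\perp\|_2\le c_1^2 .
\]
Let $\Omega_j$ be the set of such $U$ for which $j$ eigenvalues of $U^\top U$ are at least $1-c_1$ and the others are at most $c_1$.

If $v$ is a unit eigenvector of $X$ with eigenvalue $x\in[c_1,1-c_1]$, then $|(I-\Xo)v|^2\le c_1^3$. So $\dot x=2x(v^\top Mv-x)\ge c_1^2$. Each of the $r$ ordered eigenvalues therefore crosses this interval at most once, in time at most $c_1^{-2}$. Outside these crossings, $U$ lies in some $\Omega_j$.

The flow never leaves $\Omega_r$. There, let $\Pi$ project onto the range of $U$. Then $\|(I-\Pi)E(I-\Pi)\|=O(c_1)\|E\|$, so $\|E\Pi\|\ge0.6\|E\|$ and $\|\nabla f\|\ge\|E\|/2$. Hence $f$ decays exponentially at an absolute rate. It remains to bound the time needed to reach $\Omega_r$.

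\emph{Expansion.} Let $j<r$. A point of $\Omega_j$ is within $O(\sqrt{c_1})$, in spectral norm, of a partial isometry $U^\circ$ of rank $j$ whose range lies in that of $\Xo$. Let $\mathcal H(U)$ be the Hessian of $\frac14\|UU^\top-\Xo\|^2$, that is,
\[
\mathcal H(U)D=(UU^\top-\Xo)D+(UD^\top+DU^\top)U .
\]
The spectrum of $\mathcal H(U^\circ)$ lies in $\{-1\}\cup[0,2]$, and it contains $-1$ because $j<r$. In $\Omega_j$, the operator norms of $\mathcal H(U)-\mathcal H(U^\circ)$, of $\nabla^2f-\mathcal H$ and of $\frac d{dt}\mathcal H(U)$ are all $O(\sqrt{c_1})$.

Suppose two trajectories stay in $\Omega_j$, and within distance $2c_1$ of each other, on $[0,T]$. Their difference solves $\dot D=-(\mathcal H(U)+O(\sqrt{c_1}))D$. Suppose also that $D(0)$ is within angle $0.1$ of the eigenspace of the eigenvalues near $-1$. By Lemma \ref{lem:adiabatic} this persists, so $\|D(T)\|\ge e^{T/2}\|D(0)\|$. Thus $\|D(0)\|\le e^{-T/2}$.

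\emph{Volume.} A trajectory that stays in $\Omega_j$ on $[0,T]$ has length $O(\sqrt{rT})$, since $\int\|\dot U\|^2\le f(U(0))=O(r)$. Fix a $c_1/4$-net of $\Omega_j$ of size $e^{Kn}$, and a time grid on whose cells $U$ moves by at most $c_1/8$. Record a net point nearest to $U(0)$. At each grid time at which $U$ is more than $c_1/2$ from the last recorded point, record the time and a new nearest point. There are at most $K\sqrt T$ updates. So for $T\ge2$ there are at most $\exp(Kn\sqrt T\log T)$ records.

Trajectories with the same record stay within $2c_1$ of each other. By the expansion estimate, their starting points meet every line in one fixed direction in a set of diameter at most $e^{-T/2}$. These points also lie in a unit cube, so their volume is at most $e^{-T/2}$. For $T\ge n^3$ and large $n$, the points that stay in $\Omega_j$ for time $T$ therefore have total volume at most $e^{-T/4}$.

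\emph{Conclusion.} By Liouville's formula, the density of $U(t)$ is at most $\alpha^{-nr}e^{Knt}$. Put $t_{i+1}=t_i+n^3(t_i+\log(1/\alpha))$. The probability of staying in a single $\Omega_j$, $j<r$, throughout $[t_i,t_{i+1}]$ is then at most $e^{-n}$. Each of the $r$ crossings meets at most two of these intervals. So with probability $1-o(1)$ the flow reaches $\Omega_r$ by time $t_{2r+1}\le n^{10r}\log(1/\alpha)$.
\end{proof}

\section{Conclusion}

For matrix sensing, a benign landscape and efficient gradient flow have different thresholds: $1/2$ for the first and $\Theta(1/\sqrt r)$ for the second. In between, the noise injected in \cite{bns} cannot simply be removed from a guarantee that covers all small step sizes. Those authors regarded it as rather unlikely that matrix sensing could have no spurious local minima while a local minimum takes very long to find. For gradient flow this happens with arbitrarily small RIP constants.

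It remains open whether the same threshold holds for a fixed step size, how it depends on the condition number of $\Xo$, and whether the degree $10r$ in Theorem \ref{thm:upper} can be made independent of $r$, as it can for small initialization \cite{ss}.

\begin{thebibliography}{99}\small
\bibitem{bns} S. Bhojanapalli, B. Neyshabur and N. Srebro. Global optimality of local search for low rank matrix recovery. arXiv:1605.07221, 2016.
\bibitem{bv} J. Bochi and M. Viana. The Lyapunov exponents of generic volume-preserving and symplectic maps. \emph{Ann. of Math.}, 161, 2005.
\bibitem{ccfm} Y. Chen, Y. Chi, J. Fan and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. \emph{Math. Program.}, 176, 2019.
\bibitem{du} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos and A. Singh. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412, 2017.
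\bibitem{ge15} R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. \emph{COLT}, 2015.
\bibitem{gjz} R. Ge, C. Jin and Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. arXiv:1704.00708, 2017.
\bibitem{hlh} G. Herzberg and H. C. Longuet-Higgins. Intersection of potential energy surfaces in polyatomic molecules. \emph{Discuss. Faraday Soc.}, 35, 1963.
\bibitem{jin} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem{kato} T. Kato. On the adiabatic theorem of quantum mechanics. \emph{J. Phys. Soc. Japan}, 5, 1950.
\bibitem{lee} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.
\bibitem{lmz} Y. Li, T. Ma and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. \emph{COLT}, 2018.
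\bibitem{loj} S. \L ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria}, Bologna, 1984.
\bibitem{miranda} C. Miranda. Un'osservazione su un teorema di Brouwer. \emph{Boll. Un. Mat. Ital.}, 3, 1940.
\bibitem{rfp} B. Recht, M. Fazel and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review}, 52, 2010.
\bibitem{ss} D. St\"oger and M. Soltanolkotabi. Small random initialization is akin to spectral learning: optimization and generalization guarantees for overparameterized low-rank matrix reconstruction. arXiv:2106.15013, 2021.
\bibitem{sz} D. St\"oger and Y. Zhu. Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276, 2024.
\bibitem{xdd} N. Xiong, L. Ding and S. S. Du. How over-parameterization slows down gradient descent in matrix sensing: the curses of symmetry and initialization. arXiv:2310.01769, 2023.
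\bibitem{zhang} R. Y. Zhang. Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790, 2021.
\bibitem{zsl} R. Y. Zhang, S. Sojoudi and J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. arXiv:1901.01631, 2019.
\end{thebibliography}

\appendix

\section{Proof for the Initial Phase}\label{app:start}

\begin{proof}[Proof of Lemma \ref{lem:start}]
Let $B$ be the matrix with rows $B_b$, and let $V'$ be $V$ without the block $\mathsf O$. There are at most $2N$ coordinates outside $\mathsf O$. So with probability at least $1-\xi$ the following hold:
\begin{itemize}
\item the standard Gaussian $r\times r$ matrix formed by $B(0)/\alpha$ and $U_{\mathsf F}(0)/\alpha$ has singular values in $[1/C,C]$;
\item $\|V'(0)\|\le C\alpha\sqrt N$ and $\|U(0)\|\le C$.
\end{itemize}

\emph{Two facts about $M$.} At $X=0$ we have $h=1$, $\bar m=-1$ and $\ip LE=0$, so
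\[
M=M_0:=\Xo+\Lambda I_S+\sigma L+\Lambda I_{\mathsf C}+\Lambda'I_{\mathsf F}-\Lambda I_{\mathsf O}.
\]
Every $\hw_b(0)$ is an eigenvector of $M_0$ with eigenvalue $\sigma$. All other eigenvalues are at most $1$, and those in the clock block equal $\Lambda$.

Second, suppose $\eps=0$ and the columns of $U$ lie in the span of the $\hw_b(0)$. Then each $\hw_b(0)$ is an eigenvector of $M_b$. This is because $g$ and the factors listed in the proof of Lemma \ref{lem:valley} vanish, by homogeneity, and $\hw_b(0)$ is an eigenvector of $L$. So for $\eps=0$ these $U$ form an invariant subspace $\mathcal U$.

\emph{Linear phase.} Let $\zeta(t)=\alpha e^{\sigma t}$ and $\chi(t)=\alpha\sqrt Ne^t$. Let $t_*$ be the time at which $\zeta$ reaches a small constant $\zeta_*$. Then $t_*\to\infty$ and $\chi(t_*)\le\sqrt N\alpha^{\Lambda/\sigma}=o(1)$. Let $\varphi$ be the largest angle between $\hw_b(t)$ and $\hw_b(0)$. We claim that on $[0,t_*]$,
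\begin{equation}\label{eq:linear}
\|B\|\le C\zeta,\qquad\|V'\|+\|U_{\mathsf F}\|\le C\chi,\qquad\|U_{\mathsf O}\|\le Ce^{-\Lambda t/2}.
\end{equation}
We argue by continuity, so assume \eqref{eq:linear} up to some time. For small $\zeta_*$, the two facts show that $M_b$ is within $O(\varphi\zeta^2+\eps\zeta^2+\chi)$ of a matrix whose top eigenvector is $\hw_b(0)$. Hence $\dot\varphi\le C(\varphi\zeta^2+\eps\zeta^2+\chi)$, and so $\varphi=O(\eps\zeta^2+\chi)$.

Outside $\mathsf O$, all growth rates then differ from those of $M_0$ by $O(\zeta^2+\chi)$, plus $O(\|U_{\mathsf O}\|^2)$ in the passive cells. The first error has integral $O(\zeta_*^2)+o(1)$. The second has bounded integral, since $M_{\mathsf O}\preceq-\Lambda/2$. Therefore
\[
\tfrac12\le e^{-\sigma t}\pi_b(t,0)\le2,\qquad\|G_b(t,0)\|_2\le Ce^t,\qquad\|G_{\mathsf C}(t,0)\|_2\le Ce^{\Lambda t}.
\]
Also $|(I-\hw_b\hw_b^\top)M_b\hw_b|=O(\zeta^2+\chi)$. So the second term in the bracket of \eqref{eq:B} is at most
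\[
C\alpha\int_0^{t_*}\big(\zeta\chi+\chi^2/\zeta\big)\,dt=o(\alpha).
\]
This gives
\begin{equation}\label{eq:Bstart}
B_b(t)=\pi_b(t,0)\big(B_b(0)+o(\alpha)\big)Z(0,t).
\end{equation}
Together with \eqref{eq:V}, these bounds return \eqref{eq:linear} with constants that do not depend on those assumed, provided $\zeta_*$ is small and $n$ is large. This proves the claim.

Since $\int_0^{t_*}\|U\|^2\le C$, the matrix $Z(0,t_*)$ has a bounded inverse. So $B(t_*)$ lies in a fixed compact set of matrices of full row rank. Moreover $U(t_*)$ is within $O(\eps)+o(1)$ of the corresponding point of $\mathcal U$.

\emph{Nonlinear phase.} For $\eps=0$, the restriction of $4f$ to $\mathcal U$ is, up to a constant, the following function of $Y=BB^\top$:
\[
\sum_{b\ne b'}Y_{bb'}^2+(Y_{\mathsf{CC}}-\Lambda)^2+\sum_{a\text{ active}}(Y_{aa}-1)^2+\sum_{i\in S}(Y_{ii}-1-\bar m)^2+p\sigma\Big(\bar m+\frac{Y_{\mathsf{CC}}+\Lambda\sum_aY_{aa}}{p\sigma}\Big)^2 .
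\]
It is strongly convex, with minimizer $\operatorname{diag}(|w_b^\circ(0)|^2)$. By Lemma \ref{lem:full}, within a time that does not depend on $\eps$ or $n$, its flow reaches $|w-w^\circ(0)|+\Xi\le\rho/2$. Let $t_1$ be $t_*$ plus this time.

By Gr\"onwall's inequality, the true $U$ and $\hw_b$ stay within $\rho/2$ of that solution, in the quantities $w$ and $\Xi$, when $\eps$ is small and $n$ is large. Over $[t_*,t_1]$ the propagators $G_b$, $\pi_b$, $Z$ and their inverses are bounded by $K$. So $V$ remains $o(1)$, \eqref{eq:Bstart} persists, and $1/K\le\alpha\pi_b(t_1,0)\le K$. This proves (i) and (iii). Statement (ii) follows from \eqref{eq:V}, \eqref{eq:Bstart} and the singular value bound at time $0$.
\end{proof}

\section{Supporting Lemmas}

\begin{lem}\label{lem:curve}
The following hold uniformly in $N$, $\theta\in[-1,N+1]$ and $\omega\le1$, with constants depending only on $r$.
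\begin{enumerate}
\item[(a)] Each derivative of $w^\circ$ is bounded, and $|w_{\mathsf C}^\circ(\theta)-w_{\mathsf C}^\circ(\theta')|\ge c\min\{1,|\theta-\theta'|\}$.
\item[(b)] $|\nabla F_1(w^\circ)|\le Cd(\theta)$ and $-\frac d{d\theta}F_1(w^\circ)\asymp\omega d(\theta)$.
\item[(c)] The derivative $g'$ of $g$ at $w^\circ_{\mathsf C}$ satisfies $|g'D|\ge c\operatorname{dist}\big(D,\operatorname{span}\{w^\circ_{\mathsf C},(w^\circ_{\mathsf C})'\}\big)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $J$ be a random index with law $(\Gamma_j^2)$. It has Gaussian tails around $\theta$, and $\Gamma_j'=2(j-\mathbb EJ)\Gamma_j$. Choose $0\le i<N$ with $|\theta-i-\frac12|\le\frac32$. Then $\Gamma_i,\Gamma_{i+1}\ge c$ and $\Gamma_{i+1}/\Gamma_i=e^{2\theta-2i-1}\in[e^{-3},e^3]$. These facts give (a) and the first half of (b). For the second half, let $J'$ be an independent copy of $J$. Then
\[
\frac d{d\theta}\mathbb Ee^{-\omega J/2}=2\,\mathbb E\big[(e^{-\omega J/2}-e^{-\omega J'/2})(J-J')\big]\asymp-\omega e^{-\omega\theta/2}.
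\]

For (c), both spanning vectors lie in the kernel of $g'$. Subtract a combination of them so that the $u$-part $v$ of $D$ has $v_i=v_{i+1}=0$. For $j\ge i+2$, the derivative of the form indexed by $(i,j)$ in \eqref{eq:quadrics} is
\[
u_iv_j-e^{-2(j-i-1)}u_{i+1}v_{j-1}.
\]
The second term vanishes for $j=i+2$. For $j\ge i+3$ its coefficient is at most $u_i/e$. So these forms control $\sum_{j\ge i+2}v_j^2$. Symmetrically, the forms indexed by $(j,i+1)$ control $\sum_{j\le i-1}v_j^2$. The last three relations in \eqref{eq:quadrics} then control the $y_0$, $y$ and $y_*$ parts of $D$ in turn.
\end{proof}

The next lemma is a standard form of the adiabatic principle. Its constants do not depend on the dimension.

\begin{lem}\label{lem:adiabatic}
Let $A(t)$ be a Lipschitz family of symmetric matrices whose $i$ lowest eigenvalues are separated from the others by at least $g_0>0$. Let $\calE(t)$ be their eigenspace, and let $0<\vartheta\le\pi/4$. There is $\epsilon_0=\epsilon_0(g_0,\vartheta)>0$ such that the following holds whenever $\|\dot A\|_2,\|\tilde A-A\|_2\le\epsilon_0$. A solution of $\dot\psi=-\tilde A\psi$ that is within angle $\vartheta$ of $\calE$ at some time remains so at later times. A solution within angle $\vartheta$ of $\calE^\perp$ at some time was so at earlier times.
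\end{lem}
\begin{proof}
For constant $A=\tilde A$, the tangent of the angle to $\calE$ decays at rate at least $g_0$. The perturbation changes the angle at rate at most $\epsilon_0$. By the Davis--Kahan inequality, $\calE$ rotates at rate $O(\epsilon_0/g_0)$. So for small $\epsilon_0$ the angle decreases whenever it equals $\vartheta$. The second statement follows by reversing time.
\end{proof}

\begin{lem}\label{lem:full}
Let $\Psi$ be a strongly convex quadratic on symmetric matrices, with minimizer $Y^\circ\succeq0$. Along the gradient flow of $B\mapsto\Psi(BB^\top)$ we have $BB^\top\to Y^\circ$, uniformly over compact sets of starting points of full row rank.
\end{lem}
\begin{proof}
The flow is $\dot B=-A(t)B$ with $A=2\nabla\Psi(BB^\top)$. It is bounded, and bounded gradient trajectories of analytic functions converge \cite{loj}. So $A(t)\to A_\infty$ with $A_\infty B_\infty=0$. Since $B(0)$ has full row rank, every solution of $\dot\psi=-A\psi$ is a fixed combination of the columns of $B$, and hence is bounded.

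If $A_\infty$ had a negative eigenvalue, Lemma \ref{lem:adiabatic}, applied at late times to its lowest eigenspace, would produce an exponentially growing solution. So $A_\infty\succeq0$. Together with $A_\infty B_\infty=0$, this says that $B_\infty B_\infty^\top$ minimizes $\Psi$ over p.s.d.\ matrices, so it equals $Y^\circ$. Since $\Psi$ decreases along the flow, uniformity follows from Dini's theorem.
\end{proof}

\end{document}
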